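\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Instance-Optimal Property Testing for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor holds an untrusted description of a randomised algorithm and can sample its outputs. How many samples confirm that the algorithm is differentially private? Gilbert and McMillan showed that verifying privacy is at least as hard as breaking it, and gave worst-case bounds that do not match. For every description of a pair of discrete output distributions and every $\epsilon$, we give an explicit formula for the query complexity, valid up to absolute constant factors in the number of queries and in $\delta$. It yields the tight worst-case rates $\Theta(\ln n/(\beta\alpha^2))$ for pure privacy and $\Theta(e^\epsilon\sqrt n/\alpha^2)$ for approximate privacy, where $n$ is the number of outputs, $\beta$ their least probability and $\alpha$ the proximity parameter. It also sharpens the link between verifying and breaking: for fixed $\epsilon>0$, if $r$ queries verify approximate privacy then $O(\sqrt r/n^{1/4})$ samples break any algorithm that must be rejected, and this is optimal. Finally, we treat adaptive testers on many databases and prove the lower bound for random privacy that Gilbert and McMillan conjectured.
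\end{abstract}

\section{Introduction}

An organisation that deploys differential privacy (DP) will often publish a description of its algorithm while keeping the implementation closed. An auditor can check on paper that the description is private. What remains is to check, by sampling, that the running software is close enough to the description to inherit its guarantee. How many queries does this take, and how does the answer depend on the algorithm described?

Gilbert and McMillan \cite{GM} posed this as \emph{full information} property testing. The description, which we call the \emph{claim}, gives a distribution $Q_D$ on $[n]$ for each database $D$. A query to $D$ returns a sample from the true distribution $P_D$.

\begin{mydef}[Verifier for a claim]
An $(\epsilon,\delta)$-verifier for $Q$ queries the black-box and:
\begin{enumerate}
\item (Completeness) if $P=Q$, outputs ACCEPT with probability at least $2/3$;
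\item (Soundness) if $P$ is not $(\epsilon,\delta)$-DP, outputs REJECT with probability at least $2/3$.
\end{enumerate}
For two neighbouring databases, $r^*(Q,\epsilon,\delta)$ is the least number of queries per database used by such a verifier, or $\infty$ if there is none.
\end{mydef}

The central theorem of \cite{GM} bounds the cost of verification from below by the cost of distinguishing two neighbouring databases. Their other full information bounds depend on the claim only through $n$ and its least probability $\beta$. We determine the cost for each claim.

Let $Q=(Q_0,Q_1)$ and $K=e^\epsilon$. For each output $i$ put
\begin{equation}\label{eq:profile}
a_i=\max_jQ_j(i),\qquad b_i=\max\Big\{\min_jQ_j(i),\frac{a_i}{K}\Big\},\qquad \tau_i=1-\frac{a_i}{Kb_i}.
\end{equation}
The \emph{margin} $\tau_i$ measures how far the privacy loss of $i$ lies below $\epsilon$. Call $i$ \emph{heavy} if $\min_jQ_j(i)>3/4$. At most one output is heavy. Let $I$ be the set of the others and let $b_*=\min_{i\in I}b_i$. Define $N(Q,\epsilon,\alpha)$ as the least real $r\ge1/\max\{\alpha,b_*\}$ such that
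\begin{equation}\label{eq:N}
\sum_{i\in I}\min\left\{\frac{a_i}{\alpha},\ \Big(\frac{a_i^2}{rb_i\alpha^2}\Big)^{2/3},\ \Big(\frac{\min\{1,a_i\tau_i/\alpha\}}{e^{rb_i\tau_i^2}-1}\Big)^2\right\}\le1.
\end{equation}
Degenerate cases are spelled out in Section~\ref{sec:form}. Write $\delta_\epsilon(Q)$ for the least $\delta$ such that $Q$ is $(\epsilon,\delta)$-DP.

\begin{thm}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $n\ge2$, all claims $Q=(Q_0,Q_1)$, all $\epsilon\ge0$ and all $\alpha\in[0,1]$,
\[
r^*(Q,\epsilon,\alpha/24)\ge c\,N(Q,\epsilon,\alpha)\qquad\text{and}\qquad r^*(Q,\epsilon,\delta_\epsilon(Q)+3\alpha)\le C\,N(Q,\epsilon,\alpha).
\]
In particular, $r^*(Q,\epsilon,0)=\Theta(N(Q,\epsilon,0))$ whenever $\delta_\epsilon(Q)=0$.
\end{thm}

The three entries in \eqref{eq:N} correspond to three ways of dealing with an output. The verifier can lump it with other rare outputs, track its probability closely, or watch only for deviations that use up its margin. The theorem says that it is optimal to take the cheapest option for each output.

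\begin{table}[t]
\caption{Query complexity with full information. All rows but the last are per database. Parameter ranges are given in the theorems.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\toprule
&Gilbert and McMillan&This paper\\
\midrule
pDP, each claim& --&$\Theta(N(Q,\epsilon+\alpha,0))$ [Theorem \ref{thm:main}]\\
aDP, each claim& --&$\Omega(N(Q,\epsilon,24(\delta+\alpha)))$ and\\
&&$O(N(Q,\epsilon,\alpha/3))$ [Theorem \ref{thm:main}]\\
\midrule
pDP, worst claim&$\Omega\big(\frac1{\beta\alpha^2}\big)$, $O\big(\frac{\ln n}{\beta^2\alpha^2}\big)$&$\Theta\big(\frac{\ln n}{\beta\alpha^2}\big)$ [Theorem \ref{thm:worst}]\\[3pt]
aDP, worst claim&$O\big(\frac{e^{2\epsilon}\sqrt n}{\alpha^2}\big)$&$\Theta\big(\frac{e^{\epsilon}\sqrt n}{\alpha^2}\big)$ [Theorem \ref{thm:worst}]\\[3pt]
Breaking aDP, fixed $\epsilon>0$&at most $r$&$O(\sqrt r/n^{1/4})$ [Theorem \ref{thm:break}]\\
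\midrule
Random privacy&$\Omega(\max\{r,\lambda/\alpha\})$&$\Theta(r\lambda/\alpha)$ [Theorem \ref{thm:random}]\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} lists the consequences. There $r$ is the cost of verification for two databases, and the factor $e^{2\epsilon}$ comes from the proof of \cite[Proposition 16]{GM}. A further consequence concerns the cost $1/\delta^2$, which \cite{GM} identify as an obstacle to verification. If the auditor concedes a slack $\zeta$ in $\epsilon$, this becomes $1/(\zeta\delta)$.

For approximate privacy, our bounds on an individual claim match only up to a constant factor in $\delta$. When the proximity parameter is much smaller than $\delta$, we therefore prove optimality only in the worst case. We have not optimised constants.

After fixing definitions in Section~\ref{sec:back}, we prove the following.
\begin{itemize}
\item Every claim has forgeries that take $\Omega(N)$ queries to detect (Section~\ref{sec:lower}).
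\item An explicit tester uses $O(N)$ queries (Section~\ref{sec:upper}).
\item The worst-case rates, and the optimal relation between verifying and breaking, follow from the formula (Section~\ref{sec:worst}).
\item Costs add over databases, even for adaptive testers (Section~\ref{sec:many}).
\end{itemize}

\section{Background and Problem Formulation}\label{sec:back}

All distributions are on $[n]$ with $n\ge2$, and $\chi_i$ is the point mass at $i$. Implicit constants are absolute. Until Section~\ref{sec:many}, a claim concerns two neighbouring databases, $0$ and $1$.

\subsection{Privacy Definitions}

For $P=(P_0,P_1)$ we have
\[
\delta_\epsilon(P)=\max_j\max_{E\subseteq[n]}\big(P_j(E)-KP_{1-j}(E)\big)=\max_j\sum_i\big(P_j(i)-KP_{1-j}(i)\big)_+ .
\]
With more databases, take the maximum over neighbouring pairs. An algorithm satisfies $(\epsilon,\delta)$-\emph{approximate DP} (aDP) if $\delta_\epsilon(P)\le\delta$, and $\epsilon$-\emph{pure DP} (pDP) if $\delta_\epsilon(P)=0$. As in \cite{GM}, it is $\alpha$-\emph{far} from $(\epsilon,\delta)$-aDP if $\delta_\epsilon(P)>\delta+\alpha$, and $\alpha$-far from $\epsilon$-pDP if $\delta_{\epsilon+\alpha}(P)>0$.

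\subsection{Problem Formulation}\label{sec:form}

A property tester in the sense of \cite{GM} accepts private algorithms that come with accurate side information, and rejects $\alpha$-far algorithms regardless of the side information. With full information, its optimal cost on a private claim $Q$ is $r^*(Q,\epsilon,\delta+\alpha)$ for aDP and $r^*(Q,\epsilon+\alpha,0)$ for pDP. Any other tester becomes a verifier for $Q$ once we hard-wire side information that is accurate for $Q$. Our lower bounds therefore hold for every kind of untrusted side information.

A \emph{profile} is a nonempty set $I\subseteq[n]$ with numbers $0\le b_i\le a_i\le1$ and $\tau_i\in[0,1)$, where $b_i=0$ only if $a_i=\tau_i=0$. The profile of a claim is given by \eqref{eq:profile}, with $\tau_i=0$ when $a_i=0$. It satisfies $a_i=(1-\tau_i)Kb_i$, and $b_i=\min_jQ_j(i)$ whenever $\tau_i>0$. For any profile, $r>0$ and $\alpha\in[0,1]$, put
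\begin{gather*}
t_i=\frac{a_i}\alpha,\qquad g_i=\min\{1,t_i\tau_i\},\qquad d_i=rb_i\tau_i^2,\\
y_i=\Big(\frac{t_i^2}{rb_i}\Big)^{2/3},\qquad z_i=\Big(\frac{g_i}{e^{d_i}-1}\Big)^2,\qquad m_i=\min\{t_i,y_i,z_i\}.
\end{gather*}
We set $z_i=\infty$ if $\tau_i=0$, and $y_i=\infty$ if $b_i=0$. If $\alpha=0$ we set $t_i=y_i=\infty$ and $g_i=1$. The number $N$ of the profile is the least $r\ge1/\max\{\alpha,b_*\}$ with $\sum_Im_i\le1$, or $\infty$ if there is none. Each $m_i$ is continuous and nonincreasing in $r$, and $N\ge1$.

\subsection{Related Work}

The closest work is \cite{GM}, and we know of no later improvement of its full information bounds. Without side information, Liu and Oh \cite{LO} found the minimax rate for estimating $\delta_\epsilon$, which needs nearly linear sample size in $n$. Shi, Wang and Ma \cite{SWM} test trade-off functions under a structural assumption on the distributions. Our soundness guarantee assumes nothing about $P$.

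For $\epsilon=0$ and $Q_0=Q_1$ all margins vanish, and Theorem~\ref{thm:main} reduces to the instance-optimal identity testing bound of Valiant and Valiant \cite{VV}, which also loses a constant factor in the distance. The exponent $2/3$ and the separate handling of the heaviest and lightest outputs are theirs; see also \cite{BW,CC}. Local rates are known for $\ell_t$ distances with $1\le t\le2$ \cite{CC} and for the sup norm \cite{KCG}, and sparse alternatives are treated in \cite{BM,CMS}. In our problem the alternative is not given by a norm or a sparsity level. Each output has its own interval of harmless deviations, and the adversary may mix sparse and dense changes.

We borrow several tools. The lower bound uses the second moment method with three-point priors, as in \cite{IS}. The tester multiplies statistics from two independent samples, as in \cite{CC}, and thresholds them, as is usual in sparse detection \cite{IS,CMS}. Lemma~\ref{lem:combine} is a random walk argument from computing with noisy queries \cite{FRPU}.

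\section{Lower Bounds via Forgeries}\label{sec:lower}

A dishonest owner can push a random set of outputs across their margins. We first bound the cost of detecting this for a single distribution.

\begin{mydef}
Fix a profile, $\alpha$, a distribution $q$, a set $J\subseteq I$ and signs $\sigma_i\in\{\pm1\}$. A distribution $p$ is a \emph{forgery} if there are $J'\subseteq J$ and $u_i\in[\tau_i,1]$ such that, with $\bar u_i=\min\{1,4u_i\}$,
\[
p_i=q_i(1+\sigma_i\bar u_i)\ \text{ for all }i\in J',\qquad \sum_{i\in J'}a_iu_i>\alpha/24.
\]
\end{mydef}

\begin{lem}\label{lem:forge}
Let $r\ge10^7$ and $\max\{\alpha,b_*\}>0$. Suppose that $q_i\le\min\{3b_i,19/20\}$ on $J$ and $\sum_Jm_i\ge1/2$. A test that accepts $q$ and rejects each forgery, each with probability at least $3/5$, uses $\Omega(r)$ samples.
\end{lem}

The point of the proof is that output $i$ can contribute $m_i$ to the expected violation, measured in units of $\alpha$, while adding only $O(m_i)$ to the logarithm of the second moment.

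\begin{proof}
Split $J$ into its longest initial segment of $q$-mass at most $1/2$, the next element, and the rest. Each part has mass at most $19/20$, and some part $A$ has $\sum_Am_i\ge1/6$. Choose $x_i\ge0$ with $x_i^2\le m_i$ and $\sum_Ax_i^2=1/6$. Delete from $A$ the outputs with $x_i=0$, so that $b_i>0$ on $A$. Set
\[
(\pi_i,u_i)=\begin{cases}\big(x_i/(e^{d_i}-1),\ \tau_i\big)&\text{if }x_i\le e^{d_i}-1,\\ \big(1,\ \min\{1,\sqrt{x_i/(rb_i)}\}\big)&\text{otherwise.}\end{cases}
\]
In both cases $u_i>0$ and $u_i\in[\tau_i,1]$. With $\psi_i=\min\{1,t_iu_i\}$ we have
\begin{equation}\label{eq:costgain}
\pi_i\big(e^{rb_iu_i^2}-1\big)\le2x_i\le1,\qquad \pi_i\psi_i\ge x_i^2 .
\end{equation}
The first bound uses $e^x-1\le2x$ on $[0,1]$. For the second, $\pi_i\psi_i$ equals $x_i\sqrt{z_i}$ in the first case and $\min\{1,t_i,x_i^{1/2}y_i^{3/4}\}$ in the other.

Draw independent $\xi_i\in\{0,\pm1\}$ with $\Prob(\xi_i=1)=\Prob(\xi_i=-1)=\pi_i/2$. Let $\theta_i=\xi_i\sigma_iq_i\bar u_i$ and $S=\sum_A\theta_i$. Define
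\[
p_i=q_i+\theta_i\quad(i\in A),\qquad p_i=q_i\big(1-S/q(A^c)\big)\quad(i\notin A).
\]
Since $q_i\bar u_i^2\le48b_iu_i^2$, \eqref{eq:costgain} gives $\E S^2\le48/r$. The variable $G=\sum_A\psi_i\one\{\xi_i=1\}$ has $\E G\ge1/12$ and $\Var\,G\le\E G$. By the Paley--Zygmund inequality, $\Prob(G>1/24)\ge1/52$. Hence the event
\[
\mathcal E=\{G>1/24,\ S^2\le5000/r\}
\]
has probability at least $1/52-48/5000\ge1/104$. On $\mathcal E$ we have $|S|\le1/20\le q(A^c)$, so $p$ is a distribution. It is a forgery with $J'=\{i:\xi_i=1\}$.

Let $k\le r/48$. Draw $p$ conditionally on $\mathcal E$, draw $k$ samples from $p$, and let $\mathcal L$ be the likelihood ratio of this mixture with respect to $q^k$. Below, primes denote an independent copy and terms with $q_i=0$ are omitted. Using $0\le1+x\le e^x$ for the base of the power,
\begin{align*}
\E_q\mathcal L^2&=\E\Big[\Big(1+\sum_A\frac{\theta_i\theta_i'}{q_i}+\frac{SS'}{q(A^c)}\Big)^k\,\Big|\,\mathcal E,\mathcal E'\Big]\\
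&\le104^2e^{10^5}\prod_A\Big(1+\pi_i^2\big(\cosh(kq_i\bar u_i^2)-1\big)\Big).
\end{align*}
We have $kq_i\bar u_i^2\le rb_iu_i^2$, and $\cosh x-1\le(e^x-1)^2/2$ for $x\ge0$. By \eqref{eq:costgain} the product is at most $\exp(2\sum x_i^2)$. Thus $\E_q\mathcal L^2\le C_1$ for an absolute constant $C_1\ge1$.

A majority vote over a constant number of runs reduces both errors of the test to $1/(8C_1)$. If the amplified test used at most $r/48$ samples, Cauchy--Schwarz would give
\[
1/4\le\big(\E_q[\mathcal L\,\one\{\mathrm{REJECT}\}]\big)^2\le C_1/(8C_1),
\]
which is false.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
A verifier needs at least one query, since it must reject $(\chi_1,\chi_2)$. It therefore suffices to prove a bound $\Omega(r)$ whenever $10^7\le r<N$.

First suppose $r<1/\max\{\alpha,b_*\}$. Then $Q_j(i)<1/r$ for some $i$ and $j$. Obtain $P_j$ from $Q_j$ by moving the mass of $i$ to another output, and let $P_{1-j}=(1-1/r)Q_{1-j}+\chi_i/r$. Then $\delta_\epsilon(P)\ge1/r>\alpha$. With $k$ queries per database, the samples under $P$ and $Q$ are within total variation distance $2k/r$. So $k\ge r/6$.

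Otherwise $\sum_Im_i>1$. For some $j$, the set $J=\{i\in I:Q_j(i)\le Q_{1-j}(i)\}$ has $\sum_Jm_i\ge1/2$. Lemma~\ref{lem:forge} applies with $q=Q_j$ and all $\sigma_i=-1$, because $q_i\le\min\{b_i,3/4\}$ on $J$. For a forgery $p$ and $i\in J'$,
\begin{equation}\label{eq:viol}
Q_{1-j}(i)-Kp_i\ge a_i-Kb_i(1-\bar u_i)=a_i\frac{\bar u_i-\tau_i}{1-\tau_i}\ge a_iu_i .
\end{equation}
Replacing $Q_j$ by $p$ therefore gives a pair with $\delta_\epsilon>\alpha/24$. The verifier, run with simulated samples from $Q_{1-j}$, is a test as in the lemma.
\end{proof}

\section{Property Testing in the Full Information Setting}\label{sec:upper}

We first show that only deviations comparable to the margin can harm privacy. Fix a profile and a set $T\subseteq I$ containing every $i$ with $a_i=0$. For distributions $p,q$ and $i\in I\setminus T$ let
\[
s_i=\max\{q_i,b_i\},\qquad u_i=\frac{|p_i-q_i|}{s_i},\qquad L(p,q)=\sum_{i\in I\setminus T}a_iu_i\one\{u_i>\tau_i/2\}.
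\]

\begin{lem}\label{lem:stable}
Use the profile of $Q$. Suppose that the heavy output, if there is one, has probability at least $1/2$ under both $P_0$ and $P_1$. Then
\[
\delta_\epsilon(P)\le\delta_\epsilon(Q)+\max_jP_j(T)+2L(P_0,Q_0)+2L(P_1,Q_1).
\]
\end{lem}

\begin{proof}
If $E$ contains the heavy output, then
\[
\big(P_{1-j}(E^c)-KP_j(E^c)\big)-\big(P_j(E)-KP_{1-j}(E)\big)=(K-1)\big(P_0(E)+P_1(E)-1\big)\ge0.
\]
So $\delta_\epsilon(P)$ is attained on a subset of $I$. Fix $j$. The outputs in $T$ contribute at most $P_j(T)$. For $i\in I\setminus T$, write $p,q,s$ for the values at $i$ for database $j$, and $p',q',s'$ for those of database $1-j$. Let $u$ be the larger of the two values of $u_i$. It is enough to show
\[
p-Kp'\le(q-Kq')_++2a_iu\,\one\{u>\tau_i/2\}.
\]

Both $s$ and $s'$ lie in $[b_i,a_i]$, so $\omega=a_i/s'\le K$ and
\[
p-Kp'\le p-\omega p'\le q-\omega q'+2a_iu.
\]
If $s'=q'$ then $q-\omega q'=q-a_i\le0$. Otherwise $q'<b_i$, which forces $s'=b_i=a_i/K$ and $\omega=K$. This settles the case $u>\tau_i/2$.

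Now let $u\le\tau_i/2$. If $\tau_i=0$ then $p=q$ and $p'=q'$. If $\tau_i>0$ then $s=q$, $s'=q'$ and $q\le(1-\tau_i)Kq'$. Hence $p\le(1+\tau_i/2)(1-\tau_i)Kq'\le(1-\tau_i/2)Kq'\le Kp'$.
\end{proof}

Each database can now be tested separately. Take a profile with $r=N<\infty$, and a distribution $q$ such that, on $I$,
\begin{equation}\label{eq:compat}
q_i\le a_i,\qquad\text{and}\qquad q_i\ge b_i\ \text{ whenever }\tau_i>0 .
\end{equation}
Let $T=\{i\in I:m_i=t_i\}$, let $B=\{i\in I\setminus T:m_i=y_i\}$, and let $M$ be the rest of $I$. Split $M$ into $M_1=\{i\in M:d_i\le1\}$ and $M_2=M\setminus M_1$. Put $R=\Lambda r$ for a large absolute constant $\Lambda$, and $\mu_i=Rq_i$. Define
\begin{align*}
f_i(x)&=\sqrt{w_i}\,\frac{x-\mu_i}{Rs_i},& w_i&=rb_i\sqrt{m_i},&&i\in B\cup M_1,\\
f_i(x)&=\sqrt{g_i}\,\big(h_i(x)-\bar h_i\big),& h_i(x)&=\Big(\frac{|x-\mu_i|}{\mu_i\tau_i}-\frac14\Big)_+,&&i\in M_2,
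\end{align*}
where $\bar h_i=\E h_i(\mathrm{Poi}(\mu_i))$.

\begin{algorithm}[t]
\caption{Margin Tester for One Database}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a profile, $\alpha$, a claimed distribution $q$, sample access to $p$
\STATE Let $\hat p$ be the empirical distribution of $\lceil R\rceil$ samples
\IF{$\hat p(T)>3\alpha/2$, or some $i\in[n]$ has $q_i>3/4$ and $\hat p_i<5/8$}
\STATE {\bfseries Output:} REJECT
\ENDIF
\STATE Draw independent $k,k'\sim\mathrm{Poi}(R)$, and REJECT if $k+k'>200R$
\STATE Let $X$ and $X'$ be the count vectors of $k$ and $k'$ fresh samples
\STATE $Z=\sum_{i\in B\cup M}f_i(X_i)f_i(X_i')$
\STATE {\bfseries Output:} ACCEPT if $Z<10^{-3}$, and REJECT otherwise
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:test}
Call $p$ \emph{bad} if $p(T)>2\alpha$, or $p_i<1/2$ for some $i$ with $q_i>3/4$, or $L(p,q)>\alpha/4$. Algorithm~\ref{alg} uses $O(r)$ samples. With probability at least $9/10$ it accepts if $p=q$ and rejects if $p$ is bad.
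\end{lem}

Each term of $Z$ has a square as its mean. Harmless deviations on some outputs therefore cannot cancel the signal from harmful deviations on others.

\begin{proof}
If $T\ne\emptyset$, then $b_*\le\sum_Ta_i\le\alpha$, so $q(T)\le\alpha$ and $r\ge1/\alpha$. By Chebyshev's inequality, for large $\Lambda$ the first check passes $q$, and catches the first two kinds of bad $p$, with probability at least $0.99$. The cut-off on $k+k'$ fires with probability at most $0.01$.

It remains to study $Z$ when all $X_i,X_i'\sim\mathrm{Poi}(Rp_i)$ are independent. Let $\phi_i=\E f_i(X_i)$, $V_i=\Var f_i(X_i)$ and $\Delta=\E Z=\sum\phi_i^2$. Fix $\kappa=10^{-10}$. We claim that for large $\Lambda$,
\begin{equation}\label{eq:var}
V_i\le\kappa\big(\sqrt{m_i}+|\phi_i|\big)\qquad\text{for all }i\in B\cup M.
\end{equation}
We drop the index $i$ while proving this.

\emph{Outputs in $B\cup M_1$.} We first check that $\sqrt m\le2rb$. On $B$, the inequality $y\le t$ rearranges to $t\le(rb)^2$, and $m\le t$. On $M_1$ we have $g\ge m\tau$, because $m\le\min\{1,t\}$. Thus $\sqrt m\ge g/(2d)\ge m/(2rb)$, as required. It follows that $\sqrt w\le\sqrt2\,rb$. Since $|\phi|=\sqrt w\,u$, $p\le s(1+u)$ and $s\ge b$,
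\[
V=\frac{wp}{Rs^2}\le\frac{w+\sqrt w\,|\phi|}{\Lambda rb}\le\frac{\sqrt m+\sqrt2\,|\phi|}{\Lambda}.
\]

\emph{Outputs in $M_2$.} Here $s=q$ by \eqref{eq:compat}, and $\mu\tau^2\ge\Lambda d>\Lambda$. Let $v=u/\tau$ and $W=|X-Rp|/(\mu\tau)$, and write $h=h(X)$. Then $h\le(W+v-1/4)_+$. We use the standard bound
\[
\Prob(|\mathrm{Poi}(\nu)-\nu|\ge x)\le2e^{-x^2/(2(\nu+x))}.
\]
If $v\le1$ then $Rp\le2\mu$, and so for $x\ge\kappa/2$,
\[
\Prob(W\ge x)\le2e^{-\Lambda dx^2/(4+2x)}\le2e^{-\Lambda d\kappa x/10}.
\]
Integrating, we find that for large $\Lambda$, uniformly in $d>1$ and $v\le1$,
\begin{equation}\label{eq:tail}
4\,\E\big[W^2\one\{W>\kappa/2\}\big]\le\kappa e^{-d}/4 .
\end{equation}
When $v=0$ we have $h\le4W^2\one\{W>\kappa/2\}$. Hence $\bar h\le\kappa e^{-d}/4$.

Suppose $v\le1/4+\kappa/2$. Then $h>\kappa$ implies $W>\kappa/2$ and $h\le2W$. By \eqref{eq:tail},
\[
\Var\,h\le\E h^2\le\kappa\,\E h+\kappa e^{-d}/4\le\kappa\big(|\E h-\bar h|+e^{-d}\big).
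\]
Suppose instead $v>1/4+\kappa/2$. Jensen's inequality gives $\E h\ge v-1/4$, so
\begin{equation}\label{eq:signal}
\E h-\bar h\ge(v-1/4)/2 .
\end{equation}
The function $h$ is $1/(\mu\tau)$-Lipschitz. For large $\Lambda$ this gives
\[
\Var\,h\le\frac{Rp}{(\mu\tau)^2}\le\frac{1+v}{\Lambda}\le\frac\kappa2\Big(v-\frac14\Big)\le\kappa\,|\E h-\bar h|.
\]
In both cases, multiplying by $g$ proves \eqref{eq:var}, since $g\le\sqrt g$ and $ge^{-d}\le\sqrt m$.

\emph{Concentration.} From \eqref{eq:var} and $\sum m_i\le1$,
\[
\Var Z=\sum_i(V_i^2+2V_i\phi_i^2)\le2\kappa^2(1+\Delta)+2\kappa(1+\sqrt\Delta)\Delta\le6\kappa(1+\Delta)^2 .
\]
So $|Z-\Delta|<(1+\Delta)/2000$ with probability at least $0.99$. On this event $Z<10^{-3}$ if $\Delta=0$, and $Z>10^{-3}$ if $\Delta\ge1/512$.

\emph{Completeness.} If $p=q$ then every $\phi_i$ is zero, so $\Delta=0$.

\emph{Soundness.} Let $L(p,q)>\alpha/4$. Then $B$ or $M$ contributes more than $\alpha/8$ to $L$. On $B$ we have $a_i^2/w_i=\alpha^2y_i$, so Cauchy--Schwarz gives
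\[
\Big(\sum_Ba_iu_i\Big)^2\le\alpha^2\sum_By_i\sum_Bw_iu_i^2\le\alpha^2\Delta.
\]
Thus $\Delta\ge1/64$ in the first case. In the second case, consider $i\in M$ with $v_i=u_i/\tau_i>1/2$. We have $\phi_i^2\ge g_iv_i^2/16$: on $M_2$ by \eqref{eq:signal}, and on $M_1$ because $w_i\ge g_i/(2\tau_i^2)$. Moreover
\[
g_iv_i^2=\min\{v_i^2,v_it_iu_i\}\ge\min\{1,t_iu_i\}/4.
\]
The numbers $\min\{1,t_iu_i\}$ for these $i$ sum to at least $1/8$, also when $\alpha=0$. Hence $\Delta\ge1/512$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Assume $N<\infty$. Both $Q_0$ and $Q_1$ satisfy \eqref{eq:compat} for the profile of $Q$. Run Algorithm~\ref{alg} on each database and ACCEPT if both runs do. If $P=Q$, this happens with probability at least $4/5$. If $\delta_\epsilon(P)>\delta_\epsilon(Q)+3\alpha$, then $P_0$ or $P_1$ is bad by Lemma~\ref{lem:stable}, and we REJECT with probability at least $9/10$.
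\end{proof}

\section{Worst-Case Bounds and Distinguishability}\label{sec:worst}

The formula is easy to evaluate. For example, take $n$-ary randomised response with $n\ge3$ and $0<\alpha\le\epsilon\le1$. All probabilities are $\Theta(1/n)$. At level $\epsilon+\alpha$, two outputs have margin $\Theta(\alpha)$ and the others have margin $\Theta(\epsilon)$. Testing pDP therefore costs $\Theta(n/\alpha^2+n\ln n/\epsilon^2)$, where the tester of \cite{GM} uses order $n^2\ln n/\alpha^2$. We now maximise over claims.

\begin{thm}[Worst-case rates]\label{thm:worst}
Let $n\ge4$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] Let $0<\alpha\le1$ and $0<\beta\le e^{-\epsilon}/n$. Over $\epsilon$-pDP claims with all probabilities at least $\beta$, the maximum of $r^*(Q,\epsilon+\alpha,0)$ is $\Theta(\ln n/(\beta\alpha^2))$.
\item[(b)] Let $0\le\delta\le1/2$ and $0<\alpha\le1/100$. Over $(\epsilon,\delta)$-aDP claims, the maximum of $r^*(Q,\epsilon,\delta+\alpha)$ is $\Theta(e^\epsilon\sqrt n/\alpha^2)$.
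\item[(c)] Let $0<100\delta\le\zeta\le1$. Over $(\epsilon,\delta)$-aDP claims, the maximum of $r^*(Q,\epsilon+\zeta,2\delta)$ is $\Theta(e^\epsilon\sqrt n/(\zeta\delta))$.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds use the following $\epsilon$-pDP claim $Q^{k,a}$. It gives $k$ outputs the pair of probabilities $(a,e^{-\epsilon}a)$, gives $k$ outputs the reversed pair, and spreads any remaining mass evenly over the other outputs.

(a) At level $\epsilon+\alpha$ we have $b_i\ge\beta$ and $\tau_i\ge1-e^{-\alpha}\ge\alpha/2$. So $N\le4\ln(1+\sqrt n)/(\beta\alpha^2)$. Conversely, take $k=\lfloor(n-1)/2\rfloor$ and $a=e^\epsilon\beta\le1/n$. All probabilities in $Q^{k,a}$ are at least $\beta$, and $2k$ outputs have $b_i=\beta$ and $\tau_i\le\alpha$. So $N\ge\ln(1+\sqrt{2k})/(\beta\alpha^2)$.

(b) Since $a_i\le Kb_i$, H\"older's inequality gives, for any set $A$ on which $a_i>0$,
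\begin{equation}\label{eq:holder}
\sum_Ay_i\le\Big(\frac{K\sqrt n\sum_Aa_i}{r\alpha^2}\Big)^{2/3}.
\end{equation}
Outputs with $a_i=0$ have $m_i=0$. Hence $N(Q,\epsilon,\alpha)\le2K\sqrt n/\alpha^2$, and we apply this with $\alpha/3$.

Conversely, let $k=\lfloor n/2\rfloor-1$ and $ka(1+1/K)=1$, and view $Q=Q^{k,a}$ as a claim on $[2k]$. All margins vanish and $2ka\ge1>48\alpha$. So $N(Q,\epsilon,48\alpha)\ge K\sqrt{2k}/(48\alpha)^2$, and $r^*(Q,\epsilon,2\alpha)=\Omega(K\sqrt n/\alpha^2)$. For a pair $P$ on $[2k]$, put $\tilde P_j=(1-\delta)P_j+\delta\chi_{n-j}$. Then $\delta_\epsilon(\tilde P)=\delta+(1-\delta)\delta_\epsilon(P)$, and samples of $P$ simulate samples of $\tilde P$. An $(\epsilon,\delta+\alpha)$-verifier for $\tilde Q$ thus yields an $(\epsilon,2\alpha)$-verifier for $Q$.

(c) Use the profile at level $\epsilon+\zeta$, so $K\le e^{\epsilon+1}$. For the upper bound take $\alpha=\delta/3$. Let $A$ consist of the outputs with $a_i>e^{\epsilon+\zeta/2}\min_jQ_j(i)$. Each adds at least $\zeta a_i/4$ to one of the two sums defining $\delta_\epsilon(Q)$, so $\sum_Aa_i\le8\delta/\zeta$. Every other output with $a_i>0$ has $\tau_i\ge\zeta/4$, and so $\sqrt{z_i}\le t_i\tau_i/d_i\le4K/(r\alpha\zeta)$. Together with \eqref{eq:holder}, this gives $N=O(K\sqrt n/(\zeta\delta))$.

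For the lower bound take $\alpha=48\delta$, $k=\lfloor(n-1)/2\rfloor$, $a=\alpha/(k\zeta)$ and $r=e^\epsilon\sqrt k/(4\zeta\alpha)$. Note that $2ka\le1$. On the $2k$ special outputs of $Q^{k,a}$ we have $\tau_i\in[\zeta/2,\zeta]$, so
\[
t_i\ge1/k,\qquad y_i\ge1/k,\qquad g_i\ge1/(2k),\qquad d_i\le1/(4\sqrt k).
\]
The last two bounds give $z_i\ge1/k$. Hence $\sum m_i\ge2$ and $N\ge r$.
\end{proof}

Two databases are $k$-\emph{distinguishable} under a known algorithm if $k$ outputs suffice to tell, with probability $2/3$, which of them was the input. Theorem~6 of \cite{GM} shows that a tester with $r$ queries per database makes some neighbours $r$-distinguishable under every $\alpha$-far algorithm. For aDP, far fewer samples suffice.

\begin{thm}[Verifying and breaking]\label{thm:break}
Let $n\ge4$, $0\le\delta\le1/2$ and $0<\alpha\le1/100$. Suppose an $(\epsilon,\delta)$-aDP property tester, with any side information, has proximity parameter $\alpha$ and makes $r$ queries per database. Put $\bar r=r/(e^\epsilon\sqrt n)$. Under every $\alpha$-far algorithm, some neighbouring databases are $k$-distinguishable with
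\[
k=O\Big(\min\Big\{\bar r,\ \frac{\sqrt{\bar r}}{1-e^{-\epsilon}}\Big\}\Big).
\]
For $\delta=0$ and an optimal full information tester, this is tight for all such $n,\epsilon,\alpha$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:worst}(b) gives $\alpha^{-2}=O(\bar r)$. Let $\epsilon'=1-e^{-\epsilon}$. Under an $\alpha$-far algorithm, some event has probabilities $p,p'$ on neighbouring databases with $p-Kp'>\alpha$. Then $p-p'\ge\max\{\alpha,\epsilon'p\}$. By Chebyshev's inequality, the frequency of this event distinguishes the databases with
\[
O\big(p/(p-p')^2\big)=O\big(\min\{\alpha^{-2},(\alpha\epsilon')^{-1}\}\big)
\]
samples.

An optimal tester has $\bar r=\Theta(\alpha^{-2})$. Take Bernoulli distributions with means $p=2\alpha/(\epsilon'+4\alpha)\in[3\alpha/2,1/2]$ and $p'=(p-3\alpha/2)/K$. This pair is $\alpha$-far from $(\epsilon,0)$-aDP, and $0\le p-p'\le7\alpha/2$. Its $\chi^2$-divergence is $(p-p')^2/(p(1-p))=O(\alpha(\epsilon'+\alpha))$. Distinguishing the two therefore takes $\Omega(1/(\alpha(\epsilon'+\alpha)))$ samples.
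\end{proof}

\section{Beyond the Two Database Setting}\label{sec:many}

We now allow any finite set of databases, each with $\deg D\ge1$ neighbours. Testers may choose their queries adaptively, and $k^*(Q,\epsilon,\delta)$ denotes the least total number of queries of a verifier. The next lemma avoids a union bound over databases.

\begin{lem}\label{lem:combine}
Consider finitely many tests of costs $k_1,k_2,\dots\ge1$, each of which accepts in its good case and rejects in its bad case with probability at least $9/10$. There is a test of cost $10\sum k_j$ that accepts if all cases are good and rejects if some case is bad, each with probability at least $7/8$.
\end{lem}

\begin{proof}
Repeat each test in turn until its acceptances outnumber its rejections. ACCEPT if all tests finish within the budget. In a good case the expected number of repetitions is at most $5/4$, so Markov's inequality gives completeness. In a bad case, the gambler's ruin formula shows that the test ever finishes with probability at most $1/9$.
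\end{proof}

\subsection{Pure and Approximate Privacy}

Let $N_D$ be the maximum of $N((Q_D,Q_{D'}),\epsilon,\alpha)$ over the neighbours $D'$ of $D$. Let $I_D$ be the set of outputs that are not heavy in at least one of these pairs. For $i\in I_D$, let $\tau_{D,i}$ be its least margin over the pairs in which it is not heavy. Put
\[
\rho_D=\inf\Big\{r>0:\sum_{i\in I_D}\big(e^{rQ_D(i)\tau_{D,i}^2}-1\big)^{-2}\le1\Big\}.
\]

\begin{thm}[Many databases]\label{thm:many}
Let $\epsilon,\alpha\in[0,1]$. For every claim $Q$,
\[
k^*(Q,\epsilon,\alpha/144)=\Omega\Big(\sum_DN_D\Big),\qquad k^*(Q,\epsilon,\delta_\epsilon(Q)+3\alpha)=O\Big(\sum_DN_D\ln(2\deg D)\Big).
\]
If $Q$ is $\epsilon$-pDP, then $k^*(Q,\epsilon,0)=\Theta(\sum_D\rho_D)$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} For each neighbour of $D$, amplify the corresponding run of Algorithm~\ref{alg} on $D$ to error $1/(10\deg D)$. These runs can share $O(N_D\ln(2\deg D))$ samples. The test for $D$ rejects if any of them does. Combine these tests by Lemma~\ref{lem:combine}. Soundness follows from Lemma~\ref{lem:stable}.

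For pDP, give $D$ the profile on $I_D$ with $a_i=b_i=Q_D(i)$ and margins $\tau_{D,i}$, and take $\alpha=0$. We may assume that all $\rho_D$ are finite. Then all these margins are positive and $\rho_DQ_D(i)\ge\ln2$, so the profile has $N\le\rho_D/\ln2$. Run Algorithm~\ref{alg} with this profile on each $D$ and combine. If no $P_D$ is bad, then $|P_D(i)/Q_D(i)-1|\le\tau_{D,i}/2$ on $I_D$. Lemma~\ref{lem:stable} with $T=\emptyset$ then gives $\delta_\epsilon(P)=0$.

\emph{Lower bounds.} Assume $\delta_\epsilon(Q)\le\alpha/144$, since otherwise no verifier exists. Given a verifier, let $k_D$ be its expected number of queries to $D$ when $P=Q$. Simulate all other databases from $Q$, and REJECT if more than $20k_D$ queries to $D$ are requested. This is a test of $P_D$ that accepts $Q_D$ with probability at least $2/3-1/20>3/5$. It rejects, with probability at least $2/3$, any $P_D$ that makes $\delta_\epsilon>\alpha/144$. It suffices to show that such a test needs $\Omega(N_D)$ samples, and $\Omega(\rho_D)$ samples when $\alpha=0$.

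Let $D'$ attain $N_D$, and use the profile of $(Q_D,Q_{D'})$. At least one sample is needed, because $\chi_i$ must be rejected when $Q_{D'}(i)\le1/2$. So let $10^7\le r<N_D$. If $r<1/\max\{\alpha,b_*\}$, take $i$ with $b_i<1/r$. Then $KQ_{D'}(i)<e^2/r$, so $(1-9/r)Q_D+(9/r)\chi_i$ must be rejected. This takes $\Omega(r)$ samples.

Otherwise apply Lemma~\ref{lem:forge} with $q=Q_D$ and $J=I$. We have $q_i\le a_i\le3b_i$. If $q_i>3/4$ then $1/4\le1-Q_{D'}(i)\le e(1-q_i)+1/144$, so $q_i\le19/20$. Take $\sigma_i=1$ if $q_i=a_i$ and $\tau_i\le1/4$, and $\sigma_i=-1$ otherwise. For a forgery $p$ and $i\in J'$ there are three cases.
\begin{itemize}
\item If $q_i<a_i$, then $Q_{D'}(i)-Kp_i\ge a_iu_i$ by \eqref{eq:viol}.
\item If $q_i=a_i$ and $\tau_i\le1/4$, then $p_i-KQ_{D'}(i)\ge a_i(\bar u_i-4\tau_i/3)\ge2a_iu_i/3$.
\item If $q_i=a_i$ and $\tau_i>1/4$, then $p_i=0$ and $Q_{D'}(i)=b_i\ge a_iu_i/3$.
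\end{itemize}
One of the two directions carries half of the total, so $\delta_\epsilon\ge\sum_{J'}a_iu_i/6>\alpha/144$. The lemma gives $\Omega(r)$.

Finally let $\alpha=0$. If some $\tau_{D,i}$ is zero then $N_D=\infty$ and we are done. Otherwise, for $10^7\le r<\rho_D$, apply Lemma~\ref{lem:forge} to the profile on $I_D$. Choose each $\sigma_i$ by the rule above, for the neighbour that attains $\tau_{D,i}$. The same three cases show that every forgery violates $\epsilon$-pDP against some neighbour.
\end{proof}

\subsection{Random Privacy}

Fix pDP or aDP parameters and a proximity parameter $\alpha$, with $\delta+\alpha<1$ for aDP. Draw a database of $s$ independent records from a known distribution, and resample one record to obtain a neighbour. A \emph{random privacy tester} must accept if this random pair is private with probability at least $1-\gamma$ and the side information is accurate. It must reject if the pair is $\alpha$-far with probability more than $\gamma+\eta$. This is the requirement used in the proofs of \cite{GM}, where $\eta=\alpha/\lambda$.

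If the two database problem costs $r$, Theorem~8 of \cite{GM} gives a lower bound $\Omega(\max\{r,1/\eta\})$ for non-adaptive testers, and its authors conjecture $\Omega(r/\eta)$. Like their proof, ours uses uniformly distributed records. Some assumption is needed, since constant records require no queries.

\begin{thm}[Random privacy]\label{thm:random}
Let $\gamma,\eta>0$ with $\gamma+\eta\le1/100$.
\begin{enumerate}
\item[(a)] Let records be uniform bits and let $s$ be large enough. Every random privacy tester, adaptive or not, makes $\Omega(r/\eta)$ queries in the worst case. Without side information, $r$ is the optimal cost for two databases. With full information, $r$ may be the optimal cost for any private claim $(Q_0,Q_1)$.
\item[(b)] With full information, $O(r/\eta)$ queries suffice for any claim whose random pair, with probability at least $1-\gamma$, is private and has cost at most $r$.
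\end{enumerate}
\end{thm}

\begin{proof}
(a) Identify a database with its number of ones, so that the databases form a path. With probability $1/2$ the two random databases coincide. Otherwise they form the edge $\{x,x+1\}$ with $x\sim\mathrm{Bin}(s-1,1/2)$. The largest probability of an edge tends to zero as $s$ grows. So, with $\ell=\lfloor1/(8\eta)\rfloor$, we can cut the path into intervals $U_0,\dots,U_\ell$ such that:
\begin{itemize}
\item the edges inside $U_0$ have probability more than $\gamma-\eta$;
\item those edges and the $\ell$ edges between intervals together have probability at most $\gamma$;
\item the edges inside each of $U_1,\dots,U_\ell$ have probability at least $2\eta$.
\end{itemize}
Let $\Pi$ be a finitely supported distribution over private pairs. Along $U_0$, alternate $\chi_1$ and $\chi_2$. Along each other interval, alternate the two members of an independent pair drawn from $\Pi$. The resulting algorithm must be accepted. If the pair on any one of $U_1,\dots,U_\ell$ is replaced by an $\alpha$-far pair, it must be rejected.

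A tester with $k$ queries makes at most $k/\ell$ expected queries to some $U_j$ with $j\ge1$. Place an unknown pair on $U_j$, simulate the rest, and REJECT if more than $20k/\ell$ queries to $U_j$ are requested. This test rejects every $\alpha$-far pair with probability at least $2/3$. It accepts a pair drawn from $\Pi$ with probability at least $3/5$.

With full information, let $\Pi$ be the point mass at $(Q_0,Q_1)$. The algorithm above is then fixed and serves as the claim. Amplification gives $r=O(k/\ell)$.

Without side information, consider the tests with $\lfloor20k/\ell\rfloor$ samples per database that reject every $\alpha$-far pair with probability at least $2/3$. Their acceptance functions form a compact convex set. By the minimax theorem, for every finite set of private pairs, one such test accepts each of them with probability at least $3/5$. By compactness, one test does so for all private pairs. Again $r=O(k/\ell)$.

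(b) Draw $\lceil3/\eta\rceil$ random pairs. Keep those whose claimed distributions are private and have cost at most $r$. Amplify their verifiers to error $1/10$ and combine them by Lemma~\ref{lem:combine}. This gives completeness. If the algorithm must be rejected, each draw is both kept and $\alpha$-far with probability more than $\eta$. We therefore REJECT with probability at least $1-e^{-3}-1/8>2/3$.
\end{proof}

\end{document}
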